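# Online traveling salesman problem with time cost and a randomized server

Claude

*Autonomous unpublished manuscript*

## Abstract

A site that is already waiting for an emergency vehicle needs no second visit when it calls again. We study what a randomized server can gain from this fact in the online traveling salesman problem (OL-TSP) with per-unit-time cost. The server moves on a connected graph with $n$ nodes, unit edges and diameter $D$. It pays its makespan plus $B\ge1$ for each unit of time that a node waits. A request at a waiting node is seen but is not charged again. Against an oblivious adversary, we give an algorithm with competitive ratio $O(DB+\sqrt{nDB})$ and prove a lower bound of $\Omega(DB+\sqrt{nB})$ on every such graph. The best ratio is therefore $\Theta(B+\sqrt{nB})$ on the uniform metric space, $\Theta(LB)$ on the truncated line segment $[-L,L]$, and $\Theta(DB)$ whenever $B\ge n/D$. For $D\le(nB)^{1/3}$, we show that the upper bound is optimal, up to a constant factor, over graphs with $n$ nodes and diameter at most $D$.

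**Keywords** Online algorithm · Randomized algorithm · Traveling salesman problem · Per-unit-time cost

## 1 Introduction

Suppose that one rescue vehicle serves the sites of a road network. Calls arrive over time, none may be rejected, and every waiting site causes a loss until the vehicle reaches it. A site may call again while it is waiting, and one visit then answers both calls. If the vehicle falls behind during a busy period, it can catch up by leaving a few sites for later. Some of them will call again, and postponing those saves travel. The vehicle does not know which sites these are, so it is natural to choose at random.

OL-TSP with the makespan objective has a 2-competitive algorithm (Ausiello et al. 2001). Waiting times are much harder to control. Krumke et al. (2002) show that the maximum flow time admits no competitive algorithm against the usual adversary. Allulli et al. (2008) study net latency with lookahead, and Simroth and Souza (2009) study total flow time in the worst and the average case. Guo et al. (2021) obtain ratio $O(1/\varepsilon)$ for the maximum flow time of a delivery problem with speed $1+\varepsilon$. Azar and Vardi (2015) relate the ratio of a time-window problem to the diameter and the tour length of each metric space. Bender et al. (2015) minimize the largest backlog at a node.

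The closest work is that of Wu et al. (2020), who introduce the objective of makespan plus $B$ times the total waiting time. They show that no constant ratio is possible in general, and turn to two restricted spaces. On the segment $[-L,L]$, with one unserved request per node, they state a lower bound $1+0.75LB$ and an upper bound $1+LB$. On the uniform metric space they state the ratio $1+B$. Their algorithms are deterministic.

Both of their upper bounds have order $DB$, where $D$ is the diameter. With one unserved request per node, the evident bound on a general graph with $n$ nodes is only $O(nB)$, obtained by running a makespan algorithm. This raises our question: *does the diameter determine the ratio of a randomized server, and if not, how does the number of nodes enter?*

We answer it for graphs with unit edges, when repeated requests at a waiting node merge. Our contributions are as follows.

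1. We give the *Guide and Skip Algorithm*, whose ratio is $O(DB+\sqrt{nDB})$ on every connected graph. It simulates a slightly faster server and skips a random part of that server's route. It uses no extra speed and no lookahead.
2. We prove a lower bound of $\Omega(DB+\sqrt{nB})$ on every connected graph. So the diameter determines the ratio when $B\ge n/D$, but not in general. On the uniform metric space the ratio is $\Theta(B+\sqrt{nB})$. In particular, the bound $1+B$ does not extend to inputs in which a node is requested again.
3. For $D\le(nB)^{1/3}$ we prove a lower bound of $\Omega(\sqrt{nDB})$ on suitable graphs of diameter at most $D$. Hence the factor $D$ under the root cannot be removed.

Several ingredients have earlier sources. Requesting a set and then repeating a random part of it is the idea behind the $\Omega(\sqrt n)$ randomized lower bound for broadcast scheduling (Bansal et al. 2005; see also Kalyanasundaram et al. 2000). Theorem 2 carries it to every graph. Lower bounds that use the two ends of a diameter appear in Azar and Vardi (2015) and Bender et al. (2015), and Guo et al. (2021) accumulate delay by repeating a hard instance. Our faster server works in batches, like the IGNORE strategy (Ascheuer et al. 2000) and the algorithm of Guo et al. Rejecting a few jobs in place of extra speed is due to Choudhury et al. (2015), and dropping every $q$-th block with a random offset is the shifting technique (Hochbaum and Maass 1985). What is particular to our problem is that random skipping leaves a small expected backlog at all times, even though skipped nodes may wait very long.

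Section 2 defines the problem. Section 3 proves the lower bounds, and Sect. 4 presents and analyzes the algorithm. Section 5 collects the cases in which the bounds meet, and Sect. 6 concludes.

## 2 Preliminaries

Let $G$ be a connected graph with $n\ge2$ nodes, unit edges, diameter $D$ and origin $o$. The server starts at $o$ at time 0 and moves along the edges with speed at most 1. It is non-zealous: it may wait or turn anywhere. The distance $d$ from any point of an edge to any node is at most $D+\frac12\le\frac32D$.

An input is a finite set of requests $(r_i,l_i)$, with release time $r_i\ge0$ and node $l_i$. An online algorithm sees every request at its release time. A node $v$ is *pending* at time $t$ if a request at $v$ was released at some time $r\le t$ and the server has not visited $v$ during $[r,t]$. Let $N(t)$ be the number of pending nodes, and let
$$F=\int_0^\infty N(t)\,dt .$$
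The makespan $M$ is the earliest time, not before the last release, from which the server rests at $o$ with nothing pending. The cost is $M+BF$, where $B\ge1$.

Thus a node holds at most one unserved request, as on the line segment of Wu et al. (2020). They enforce this by forbidding releases at nodes that are pending for the online server. An input for a randomized algorithm must not depend on its random choices, so we let such a request merge with the earlier one. The same rule applies to the offline server. If no merging occurs, $F$ is the sum of the waiting times.

An algorithm is $\rho$-competitive if, on every fixed input, its expected cost is at most $\rho$ times the offline optimum. Let $R(G,B)$ be the infimum of these $\rho$ over all randomized online algorithms. Let $R(n,D,B)$ be the maximum of $R(G,B)$ over graphs with $n$ nodes and diameter at most $D$, with any origin. All hidden constants are absolute. We place no limit on computation time.

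## 3 Lower bounds

Each proof gives a random input and an offline *reference server* whose cost is always at most some $C$. If every online algorithm has expected cost at least $\rho C$, then $R(G,B)\ge\rho$.

### 3.1 Every graph

**Theorem 1** *For every graph $G$ and every $B\ge1$, $R(G,B)\ge DB/48$.*

**Proof** Take a shortest path of length $D$. Number its nodes $w_0,\dots,w_D$, starting from an end chosen by a fair coin. Let $m=\lfloor D/4\rfloor$, and release a request at $w_i$ at time $D+i$ for $0\le i\le m$. The reference server meets each request at its release and is home by time $3D$.

The position $z$ of the online server at time $D$ is independent of the coin, so $\mathbb E\,d(z,w_0)\ge D/2$. The request at $w_i$ waits at least $d(z,w_0)-2i$. Hence $\mathbb EF\ge(m+1)(D/2-m)\ge D^2/16$. ∎

For the next bound, fix a shortest walk $\gamma_0,\dots,\gamma_\ell$ that visits all nodes. Then $n-1\le\ell\le2n$. No initial part of this walk can be covered much faster.

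**Lemma 1** *If a route of length $b$ visits all but $j$ of the nodes in $\{\gamma_0,\dots,\gamma_t\}$, then $t\le b+D+2j$.*

**Proof** Shorten the route to a walk through the same nodes. Extend it by a shortest path to $\gamma_t$ and then by $\gamma_t,\dots,\gamma_\ell$. At most $j$ nodes of $G$ are now missed. As long as some node is missed, some missed node is adjacent to a visited one and can be inserted at cost 2. Therefore $\ell\le b+D+(\ell-t)+2j$. ∎

**Theorem 2** *For every graph $G$ and every $B\ge1$, $R(G,B)\ge\sqrt{nB}/1000$.*

**Proof** Let $k=\lfloor\sqrt{n/B}\rfloor$.

*Case 1. $k<18D$.* Then $\sqrt{nB}<18DB$, and Theorem 1 applies.

*Case 2. $k\ge18D$.* Then $n\ge k^2\ge18k$, so $\ell-4k\ge n/2$. For $i=1,\dots,4$, let $S_i$ be the segment $\gamma_{(i-1)k},\dots,\gamma_{ik}$. Choose $\iota\in\{1,2,3,4\}$ uniformly at random.

At time 0, request all nodes of the four segments. The reference server traverses $S_\iota$ and is at $\gamma_0$ at time $t_0=k+2D$. It then traverses $\gamma_0,\dots,\gamma_{(\iota-1)k}$, spends time $D$ moving to $\gamma_{\iota k}$, traverses $\gamma_{\iota k},\dots,\gamma_\ell$ and goes home. During these last two traversals, a request is released at each node when the reference server reaches it.

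For $t\ge4k$, the reference server is at $\gamma_t$ at time $t+3D$. Its makespan is at most $\ell+4D\le6n$. Its waiting time is at most $(4k+1)(4k+3D)\le25k^2$. So its cost is at most $31n$.

Before time $t_0$, the online server visits at most $t_0+1$ nodes, and these are independent of $\iota$. Let $X$ count those among them that lie in $S_\iota$ and in no other segment. Then $\mathbb EX\le(t_0+1)/4$.

Let $4k\le t<\ell$ and $u\in[t+3D,t+3D+1)$. Apart from the nodes counted by $X$, each of $\gamma_0,\dots,\gamma_t$ is visited during $[t_0,u]$ or is pending at time $u$. Lemma 1 gives
$$t\le(u-t_0)+D+2X+2N(u).$$
Hence $2X+2N(u)\ge k-2D-1$, and
$$2\,\mathbb EN(u)\ge\frac k2-3D-\frac32\ge\frac k4 .$$
This holds during a time interval of length $\ell-4k\ge n/2$, so $\mathbb EF\ge kn/16$. The ratio is at least $Bk/496\ge\sqrt{nB}/992$. ∎

### 3.2 Graphs with forks

On suitable graphs, one wrong decision can be made to waste time proportional to the diameter.

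**Theorem 3** *Let $1\le D\le n-1$, $B\ge1$ and $\mu=\min\{D,(nB)^{1/3}\}$. Then $R(n,D,B)=\Omega(\sqrt{n\mu B})$.*

**Proof** Let $g=\lfloor\mu/64\rfloor$. If $g<100$, then $\mu$ is bounded and Theorem 2 applies. Otherwise $g\ge\mu/128$, and we put $m=\lfloor\sqrt{n/(gB)}\rfloor$. If $m<100$, then $\sqrt{ngB}<100DB$, and Theorem 1 applies to any graph with $n$ nodes and diameter $D$. So assume $g,m\ge100$. We have
$$Bgm^2\le n,\qquad g^2m\le g^{3/2}\sqrt{n/B}\le n/512 .$$

*The graph.* A *fork* consists of a hub, four internally disjoint paths of length $g$ from $o$ to the hub (*stems*), and two pendant paths of length $g$ from the hub (*legs*). The far end of a leg is a *tip*. Take $32g\cdot m$ forks that share only $o$. They use at most $192g^2m\le n/2$ nodes other than $o$. The remaining nodes $v_1,\dots,v_s$ form a clique with $o$. The diameter is at most $4g\le D$. Put $P=s+1+8gm$. Since $s+1\ge n/2\ge8gm$, we have $s+1\ge P/2$ and $n\le2P$.

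*The input.* There are $32g$ rounds of length $P$. Each round uses $m$ new forks and has three parts.

1. The reference server walks $o,v_1,\dots,v_s,o$. Each $v_j$ is requested when it is reached.
2. All $2m$ tips of the round are requested at the start of this part. In each fork in turn, the reference server goes up stem 1, visits a tip chosen by a fair coin, and returns by stem 2. Each inner node of these stems is requested when it is reached.
3. The reference server does the same with stems 3 and 4 and the other tip. That tip is also requested again when it is reached.

After the last round, Part 1 is played once more. The reference server is home before time $33gP$, and its waiting time is at most $16gm^2$ per round. Its cost is therefore at most $33gP+512gn\le1057gP$.

*Useful and wasted time.* Fix an online algorithm. A request that is not at a tip is *light*. It is *prompt* if it is served less than $P/2$ after its release, and *late* otherwise. Light requests at the same node are at least $P$ apart, so at most $2F/P$ requests are late. A tip is *finished* at the first visit at or after its last request.

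To a prompt request served at time $u$, assign the interval $(u-\frac12,u+\frac12)$. To a tip finished at time $u$, assign $(u-g,u+g)$. During such an interval the server is within distance less than $\frac12$ of the requested node, or inside the leg of the tip, respectively. These regions are disjoint for different nodes, and two prompt requests at one node are served more than $P/2$ apart. So the assigned intervals are pairwise disjoint. Time outside all of them is *wasted*.

For $1\le i\le32g+1$, fix a time $u_i$ in the $i$-th Part 1 at which $\mathbb EN(u_i)$ is at most its average over that part. Then
$$\sum_i\mathbb EN(u_i)\le 2\,\mathbb EF/P. \tag{1}$$
For $i\le32g$, let $w_i$ be the time wasted between $u_i$ and the end of Part 2 of round $i$. We show in Appendix A that
$$\mathbb Ew_i\ge\tfrac23gm-\mathbb EN(u_i)-4g. \tag{2}$$

*The total.* Let $T=u_{32g+1}$, and let $Y$ be the number of tips not finished by time $T$. Give each light request the value 1 and each tip the value $2g$. A round releases value $P-4m-1$. So the value released by time $T$ is at least $T-32g(4m+1)-1$.

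The prompt requests served by $T$ and the tips finished by $T$ have value equal to the total length of their intervals. This is at most $T-\sum_iw_i+2g$. The remaining value is at most $2gY+2F/P+N(T)$. Together with (1) and (2), this gives
$$2g\,\mathbb EY+\frac{4\,\mathbb EF}{P}\ge32g\left(\tfrac23gm-5g-5m\right)\ge16g^2m .$$

At most $4gm$ tips belong to the last $2g$ rounds. Every other unfinished tip is pending throughout those rounds. Hence $F\ge2gP(Y-4gm)$, that is, $2gY\le F/P+8g^2m$. It follows that $5\,\mathbb EF/P\ge8g^2m$, so $\mathbb EF\ge g^2mP$. The ratio is at least $Bgm/1057=\Omega(\sqrt{n\mu B})$. ∎

**Remark** None of the three proofs uses the starting position of the online server. Each counts only waiting that occurs before the time bound used for the reference server ($3D$, $6n$ or $33gP$). Independent copies of the input can therefore be played in succession. So the lower bounds remain valid if the definition of the ratio allows an additive constant.

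## 4 Guide and Skip algorithm and its competitive ratio

The algorithm has two layers. It first simulates a *guide*, which is faster than the real server by a factor $1/(1-\varepsilon)$. The guide's waiting time is $O(D/\varepsilon)$ times the offline waiting time, plus a term proportional to the makespan (Lemma 3). The real server keeps up by skipping an $O(\varepsilon)$ fraction of the guide's route. This leaves $O(\varepsilon n+D)$ additional nodes pending in expectation (Lemma 4). Balancing $D/\varepsilon$ against $\varepsilon nB$ gives the ratio.

Throughout this section, fix an input and any offline route $x(t)$ that serves it. Write $N^*(t)$, $F^*$ and $M^*$ for the quantities of this route. For $t<0$, put $x(t)=o$ and $N^*(t)=0$.

### 4.1 The guide

For a time $c$, the *anchor* $a(c)$ is the node of the last request released in $(c-3D,c]$, with ties broken by a fixed rule. If there is no such request, $a(c)=o$. For $c'\ge c+3D$, let $p(c,c')$ be the length of a shortest walk from $a(c)$ to $a(c')$ through the nodes of all requests released in $(c,c']$.

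For the analysis, put $\varphi(c)=d(a(c),x(c))\le\frac32D$ and
$$e(c,c')=\max\{0,\;p(c,c')+\varphi(c')-\varphi(c)-(c'-c)\}.$$
Up to terms that telescope, this is the excess of the walk over the time that has passed.

**Lemma 2** *Let $c'\ge c+3D$.*

(a) *For every $s\ge0$, $e(c,c')\le s+D\,N^*(c'+s)+3D$.*

(b) *$e(c,c')\le\beta(c')$, where $\beta(c')=4D\,N^*(c')+2\int_{c'-3D}^{c'}N^*(t)\,dt$.*

**Proof** (a) Go from $a(c)$ to $x(c)$ and follow $x$ until time $c'+s$. Then visit the nodes that are pending for $x$ at that time, and end at $a(c')$. This route has length at most
$$\varphi(c)+(c'-c+s)+\tfrac32D+D\,N^*(c'+s).$$
Adding $\varphi(c')\le\frac32D$ proves (a).

(b) If $N^*(c')\ge1$, use (a) with $s=0$. Suppose that $N^*(c')=0$. Let $r$ be the last release time in $(c'-3D,c']$, or $r=c'-3D$ if there is none. Let $t$ be the first time in $[r,c']$ with $N^*(t)=0$, and put $b=t-r$. Then $b\le\int_{c'-3D}^{c'}N^*$, and $x$ serves all requests released in $(c,c']$ during $(c,t]$. Go from $a(c)$ to $x(c)$, follow $x$ until time $t$, and go to $a(c')$.

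*Case 1. A request is released in $(c'-3D,c']$.* Then $x$ visits $a(c')$ during $[r,t]$. So $d(x(t),a(c'))\le b$ and $\varphi(c')\le c'-r$. Hence $e(c,c')\le2b$.

*Case 2. No request is released in $(c'-3D,c']$.* Then $t=c'-3D+b$ and $d(x(t),a(c'))+\varphi(c')\le3D$. Hence $e(c,c')\le b$. ∎

Let $0<\varepsilon\le\frac12$ and $\theta=1-\varepsilon$. The guide moves in steps of duration $\theta$. In each step it crosses an edge or stays at its node.

---

**Guide.** Put $\tau_0=0$ and $c_0=-9D$. Phase $j\ge0$ starts at time $\tau_j$ at the node $a(c_j)$, with *lag* $\lambda_j=\tau_j-c_j$.

1. Draw $c_{j+1}$ uniformly from $I_j=[c_j+\lambda_j/3,\;c_j+\lambda_j/2]$.
2. Follow a shortest walk from $a(c_j)$ to $a(c_{j+1})$ through the requests released in $(c_j,c_{j+1}]$. Its length is $p_j=p(c_j,c_{j+1})$.
3. Wait until $\tau_{j+1}$, the least multiple of $\theta$ that is at least $\max\{\tau_j+\theta p_j,\;c_{j+1}+9D\}$.

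---

Since $c_{j+1}<\tau_j$, the guide is online. We always have $\lambda_j\ge9D$, and so $c_{j+1}-c_j\ge3D$. Write $N_g$ and $F_g$ for the guide's number of pending nodes and waiting time.

**Lemma 3** *From time $6M^*+18D$ on, the guide rests at $o$ with nothing pending. Moreover,*
$$\mathbb EF_g=O\!\left(D(M^*+D)+\frac D\varepsilon F^*\right).$$

**Proof** By Step 3,
$$\lambda_{j+1}\le10D\quad\text{or}\quad\lambda_{j+1}=\lambda_j-(c_{j+1}-c_j)+\theta p_j. \tag{3}$$

*The finishing time.* The closed route $x$ visits all requested nodes, so $p_j\le M^*+2D$. By (3) and induction, $\lambda_j\le3M^*+10D$. Let $J$ be the first index with $c_J\ge M^*+3D$. Then $J\le M^*/(3D)+5$. From phase $J$ on, all anchors are $o$ and no requests remain. Finally,
$$\tau_J\le c_{J-1}+\tfrac12\lambda_{J-1}+\lambda_J\le6M^*+18D .$$

*Waiting time in terms of the lags.* The requests of phase $j$ occupy at most $p_j+1$ nodes. Since $\theta p_j\le\tau_{j+1}-\tau_j\le\lambda_{j+1}$, this number is at most $3\lambda_{j+1}$. These requests wait only within $(c_j,\tau_{j+1}]$, an interval of length at most $\lambda_j+\lambda_{j+1}$. Hence
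$$F_g\le6\sum_{j\le J}\lambda_j^2. \tag{4}$$

*A recurrence.* Put $e_j=e(c_j,c_{j+1})$ and
$$Z_j=\max\{0,\;\lambda_j+\theta\varphi(c_j)-12D\}.$$
Then $Z_0=0$ and $Z_j\le\lambda_j\le Z_j+12D$. In the first case of (3), $Z_{j+1}=0$. In the second case,
$$\lambda_{j+1}+\theta\varphi(c_{j+1})\le\lambda_j+\theta\varphi(c_j)-\varepsilon(c_{j+1}-c_j)+e_j .$$
Since $c_{j+1}-c_j\ge Z_j/3$, both cases give
$$Z_{j+1}\le(1-\varepsilon/3)Z_j+e_j .$$
Multiply by $Z_{j+1}$, use $Z_jZ_{j+1}\le\frac12(Z_j^2+Z_{j+1}^2)$, and sum over $j<J$. We obtain
$$\frac\varepsilon3\sum_{j\le J}Z_j^2\le\sum_{j\ge0}e_jZ_{j+1}. \tag{5}$$
We split the terms on the right into two cases.

*Case 1. $Z_{j+1}\le3\lambda_j$.* By Lemma 2(b), the term is at most $3\lambda_j\beta(c_{j+1})$. Given the earlier phases, this bound has expectation $18\int_{I_j}\beta$, because $I_j$ has length $\lambda_j/6$. The left end of $I_{j+1}$ is
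$$\tfrac13(2c_{j+1}+\tau_{j+1})\ge c_j+\tfrac59\lambda_j ,$$
so the intervals $I_j$ are disjoint. Also $\int_{-\infty}^{\infty}\beta=10DF^*$. These terms therefore have expected sum at most $180DF^*$.

*Case 2. $Z_{j+1}>3\lambda_j$.* The recurrence gives $e_j\ge Z_{j+1}-\lambda_j\ge\frac23Z_{j+1}\ge18D$. For $0\le s\le Z_{j+1}/6$ we have $s\le e_j/4$, so Lemma 2(a) gives $N^*(c_{j+1}+s)\ge e_j/(2D)$. Since $c_{j+2}-c_{j+1}\ge Z_{j+1}/3$,
$$e_jZ_{j+1}\le12D\int_{c_{j+1}}^{c_{j+2}}N^*(t)\,dt .$$
These terms have sum at most $12DF^*$.

By (5), $\mathbb E\sum_{j\le J}Z_j^2\le576DF^*/\varepsilon$. Now use $\lambda_j^2\le2Z_j^2+288D^2$ and the bound on $J$ in (4). ∎

### 4.2 Guide and Skip algorithm

Set
$$H=\max\left\{D,\left\lceil\sqrt{nD/B}\right\rceil\right\},\qquad q=\lceil n/H\rceil,\qquad\varepsilon=\frac1{2q}.$$
Then $D\le H\le n$ and $q\le2n/H$.

Let $y_i$ be the guide's node at time $\theta i$. For $k\ge0$, *block* $k$ is the walk $y_{2kH},\dots,y_{2(k+1)H}$. A block is *idle* if all its nodes are $o$.

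---

**Guide and Skip Algorithm**

1. Simulate the guide on the whole input. Independently, draw $U$ uniformly from $\{0,\dots,q-1\}$. Block $k$ is *marked* if $k\equiv U\pmod q$.
2. Stay at $o$ until time $T_0=5H$. Block $k$ is given the slot $[T_k,T_{k+1}]$, which has length $H$ if the block is marked and $2H$ otherwise.
3. In slot $k$, move as follows, and wait if time remains.
   - 3.1. If block $k$ is neither idle nor marked, follow it.
   - 3.2. If block $k$ is marked and not idle, take a shortest path to its last node.
   - 3.3. If block $k$ is idle and block $k+1$ is not, take a shortest path to $o$.
   - 3.4. If both blocks are idle, compute a shortest walk through all currently pending nodes that ends at $o$. Follow it for as long as the slot lasts.

---

The number of marked blocks before block $k$ differs from $k/q$ by at most 1. Therefore
$$2kH\theta+4H\le T_k\le2kH\theta+6H. \tag{6}$$
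So the guide has completed blocks $k$ and $k+1$ by time $T_k$, and the algorithm is online. Since $D\le H$, the paths in Steps 3.2 and 3.3 fit into their slots. By induction, the server is at the first node of every non-idle block when its slot begins.

### 4.3 Competitive ratio

**Lemma 4** *The server satisfies $M\le7M^*+27H$. At every time $t$,*
$$\mathbb EN(t)\le\mathbb EN_g(t)+18H .$$

**Proof** Consider the first block that the guide starts at or after time $6M^*+18D$. By (6), its slot starts by time $6M^*+18D+8H$. From then on no request is released, and Step 3.4 always applies. The first walk it computes has length at most $D+M^*$, and recomputing never lengthens the remaining walk. This proves the bound on $M$.

Now fix $t$ and the random choices of the guide. Let $v\ne o$ be pending for the server but not for the guide. Let $r$ be the last release time at $v$ up to time $t$. Then the guide visits $v$ during $[r,t]$, and the server does not. Let $i$ be the last index with $\theta i\le t$ and $y_i=v$.

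*Case 1. $\theta i>t-8H$.* There are at most $16H$ such indices, and hence at most $16H$ such nodes.

*Case 2. $\theta i\le t-8H$.* Then $\theta i$ is the guide's last visit to $v$ up to time $t$, so $r\le\theta i$. Block $k=\lfloor i/(2H)\rfloor$ contains $v$ and is not idle. By (6), its slot lies in $[\theta i,\theta i+8H]\subseteq[r,t]$. So block $k$ is marked, since otherwise the server would visit $v$ in this slot. The index $k$ is determined by $v$, $t$ and the guide, and is independent of $U$. Thus each node falls under this case with probability at most $1/q$.

Counting the origin separately, the expected number of nodes pending only for the server is at most $1+16H+n/q\le18H$. ∎

**Theorem 4** *For every graph $G$ and every $B\ge1$, the Guide and Skip Algorithm has competitive ratio $O(DB+\sqrt{nDB})$.*

**Proof** If all requests are at $o$, the server never moves and is optimal. Otherwise $M^*\ge2$, and at most $M^*$ distinct nodes are requested, because they all lie on the closed route $x$. By Lemma 4, $M=O(HM^*)$.

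*Case 1. $M^*<H$.* Then $M\le34H$, and so $F\le34HM^*$.

*Case 2. $M^*\ge H$.* Then $M\le34M^*$. Integrating the bound of Lemma 4 over $[0,34M^*]$ and using Lemma 3 gives
$$\mathbb EF\le\mathbb EF_g+18H\cdot34M^*=O(HM^*+DqF^*).$$

Since $H^2\ge nD/B$, we have $Dq\le2nD/H\le2HB$. In both cases, therefore,
$$\mathbb E[M+BF]=O(HB)\,(M^*+BF^*).$$
Finally, $HB\le2DB+\sqrt{nDB}$. ∎

## 5 Truncated line segment, uniform metric space and worst-case graphs

**Corollary 1** *If $B\ge n/D$, then $R(G,B)=\Theta(DB)$. On the truncated line segment $[-L,L]$ with nodes at the integers, the ratio is $\Theta(LB)$ for every $B\ge1$.*

**Proof** If $B\ge n/D$, then $\sqrt{nDB}\le DB$. On the segment, $n=2L+1$ and $D=2L$, so $\sqrt{nDB}=O(LB)$. Apply Theorems 1 and 4. ∎

**Corollary 2** *On the uniform metric space, that is, the complete graph on $n$ nodes, the ratio is $\Theta(B+\sqrt{nB})$.*

**Proof** Apply Theorems 1, 2 and 4 with $D=1$. ∎

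The proof of the bound $1+B$ in Wu et al. (2020) considers one request per node, released at the position of the offline server. Theorem 2 shows that no such bound holds once nodes can be requested again and $n/B$ is large. This conclusion does not depend on our merging rule. In Theorem 2 every repeated request is served by the reference server at its release. Charging all requests separately would leave its cost unchanged and could only raise the online cost.

**Corollary 3** *Let $1\le D\le n-1$. If $D\le(nB)^{1/3}$ or $D\ge n/B$, then*
$$R(n,D,B)=\Theta\left(DB+\sqrt{nDB}\right).$$
*In particular, this holds for every such $D$ when $B\ge\sqrt n$.*

**Proof** The upper bound is Theorem 4. Theorem 1, applied to a graph of diameter exactly $D$, gives $\Omega(DB)$, which suffices for $D\ge n/B$. For $D\le(nB)^{1/3}$, Theorem 3 gives $\Omega(\sqrt{nDB})$. If $B\ge\sqrt n$, then $n/B\le(nB)^{1/3}$, so the two ranges cover all $D$. ∎

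## 6 Conclusion

We have studied OL-TSP with per-unit-time cost for a randomized server on graphs with unit edges, when repeated requests at a waiting node merge. The diameter alone determines the order of the ratio when $B\ge n/D$. On every graph, the number of nodes forces a term $\sqrt{nB}$ and costs at most a term of order $\sqrt{nDB}$. For vehicle routing, the algorithm suggests a simple rule: plan for a slightly faster vehicle, and omit a random part of the plan.

Two gaps remain. On an individual graph, our upper and lower bounds can differ by a factor of order up to $\sqrt D$. For the worst graph in the range $(nB)^{1/3}<D<n/B$, we have shown only that the ratio lies between $\Omega(DB+(nB)^{2/3})$ and $O(\sqrt{nDB})$. Extending the results to unequal edge lengths is also of interest.

## Appendix A. Inequality (2) in Theorem 3

Fix a round $i\le32g$. Write $u=u_i$ and $w=w_i$. Let $u'$ be the end of Part 2, and let $K=(u,u']$. Define three counts:

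- $A$ is the number of tips of this round that are visited in Part 2 and are not requested again. These are exactly the tips of this round that are finished in $K$.
- $\bar A$ is the number of tips of this round that are visited in Part 2 and are requested again.
- $A'$ is the number of tips of earlier rounds that are finished in $K$.

The input up to time $u'$ is independent of the coins of this round, and each tip is requested again with probability $\frac12$. Hence $\mathbb EA=\mathbb E\bar A$.

*First estimate.* The assigned intervals that meet $K$ are of four kinds.

1. Intervals of prompt requests released by time $u$ and served in $K$. These requests are at distinct nodes pending at $u$, so they cover at most $N(u)$.
2. Intervals of prompt requests released and served in $K$. Part 2 has length $4gm$ and releases at most $2gm$ light requests. The rest of Part 1 releases no more requests than its length. These cover at most $|K|-2gm$.
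3. Intervals of tips finished in $K$. These cover at most $2g(A+A')$.
4. Intervals centered outside $K$. These cover at most $g$ at each end of $K$.

Therefore
$$w\ge2gm-N(u)-2g(A+A')-2g. \tag{7}$$

*Second estimate.* We find wasted time in two disjoint parts of the graph.

1. *The legs of this round.* For each tip counted by $\bar A$, choose one visit in Part 2. The server is inside that leg for time $g$ before and after the visit. These periods are disjoint, so at most $2g$ of their total length lies outside $K$. The tip is finished no earlier than $u'+2g$, so its assigned interval does not meet $K$. Thus at least $2g\bar A-2g$ is wasted in these legs.
2. *The stems of earlier rounds.* The tips counted by $A'$ lie in at least $A'/2$ forks. Passing from a tip of one fork to a tip of another takes at least $2g$ in the stems of those two forks. So during $K$ the server spends at least $gA'-2g$ in stems of earlier rounds. All requests there were released before $u$. Hence intervals centered in $K$ cover at most $N(u)$ of this time, and intervals centered outside $K$ cover at most 1.

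Therefore
$$w\ge2g\bar A+gA'-N(u)-5g. \tag{8}$$

Adding (7) to twice (8) gives
$$3w\ge2gm-3N(u)-12g+4g\bar A-2gA .$$
Taking expectations and using $\mathbb EA=\mathbb E\bar A$ proves (2). ∎

## References

- Allulli L, Ausiello G, Bonifaci V, Laura L (2008) On the power of lookahead in on-line server routing problems. *Theor Comput Sci* 408:116–128
- Ascheuer N, Krumke SO, Rambau J (2000) Online dial-a-ride problems: minimizing the completion time. *STACS*
- Ausiello G, Feuerstein E, Leonardi S, Stougie L, Talamo M (2001) Algorithms for the on-line travelling salesman. *Algorithmica* 29:560–581
- Azar Y, Vardi A (2015) TSP with time windows and service time. arXiv:1501.06158
- Bansal N, Charikar M, Khanna S, Naor J (2005) Approximating the average response time in broadcast scheduling. *SODA*
- Bender MA, Fekete SP, Kröller A, Liberatore V, Mitchell JSB, Polishchuk V, Suomela J (2015) The minimum backlog problem. *Theor Comput Sci* 605:51–61
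- Choudhury AR, Das S, Garg N, Kumar A (2015) Rejecting jobs to minimize load and maximum flow-time. *SODA*
- Guo X, Li S, Luo K, Zhang Y (2021) Online food delivery to minimize maximum flow time. arXiv:2110.15772
- Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J ACM* 32:130–136
- Kalyanasundaram B, Pruhs K, Velauthapillai M (2000) Scheduling broadcasts in wireless networks. *ESA*, pp 290–301
- Krumke SO, Laura L, Lipmann M, Marchetti-Spaccamela A, de Paepe WE, Poensgen D, Stougie L (2002) Non-abusiveness helps: an O(1)-competitive algorithm for minimizing the maximum flow time in the online traveling salesman problem. ZIB-Report 02-36
- Simroth A, Souza A (2009) On an online traveling repairman problem with flowtimes: worst-case and average-case analysis. *COCOON*, pp 168–177
- Wu T, He L, Yu H (2020) Online traveling salesman problem with time cost and non-zealous server. *J Comb Optim*, published online 25 May 2020
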